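# Convex SGD: How Flat, and How Far Out, Must the Loss Be to Generalize Without Early Stopping?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case generalization error of projected SGD run to convergence on smooth convex losses. The answer is a joint function of the sample size $n$, the dimension $d$, arbitrary bounds $\lambda_1\ge\lambda_2\ge\cdots$ on the Hessian eigenvalues, and the radius $\rho$ within which those bounds hold. The eigenvectors may vary freely with the parameter and the data point. For a feasible set of unit radius and unit gradient noise, the error is
$$\frac1{\sqrt n}+\min_K\left[\frac1{\Gamma(K)}+\frac{\Lambda(K)}n\right]+\frac1{\Gamma(\rho^2)}\min\left\{1,\frac d{\rho^2n}\right\},\qquad \Lambda(K)=\sum_{k\le K}\lambda_k,\quad \Gamma(K)=\sum_{k\le K}\frac1{k^2\lambda_k},$$
up to constants, a polylogarithmic change in $n$ and a constant-factor change in $\rho$. For example, eigenvalues $k^{-\alpha}$ with $\alpha<1$ call for $\tilde\Theta(d^{1-\alpha}+d/\rho^2)$ samples. Hessians of rank $k$ remove the dependence on $d$ precisely when the rank bound extends to a radius of order $\sqrt k$.

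**Keywords:** Stochastic Gradient Descent, Generalization, Hessian Spectrum

## 1 Introduction

Models with more parameters than data points are routinely trained by stochastic gradient descent (SGD) until the training loss stops improving. This paper asks which property of a smooth convex loss makes that safe.

Let $S=\{z_1,\dots,z_n\}$ be drawn i.i.d. from a distribution $\mathcal D$, and write
$$\ell(w;S)=\frac1n\sum_{i=1}^nf(w;z_i),\qquad F(w)=E_{z\sim\mathcal D}f(w;z).$$
Hendrickx and Olshevsky (2024) studied $L$-smooth convex losses on a compact set of radius $R$ in $\mathbb R^d$. They proved that, at every iteration, the generalization error of projected SGD is at most an optimization term plus
$$O\left(\frac{\sigma^*R+LR^2\sqrt d}{\sqrt n}\right),$$
where $\sigma^*$ measures the gradient noise at the optimum. They also showed that some dependence on $d$ is necessary, and asked for the correct one.

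This bound is uninformative when $d\ge n$. In that regime smoothness alone does not prevent empirical minimizers from overfitting (Feldman, 2016). To understand over-parametrized models we therefore need to know what takes the place of $d$.

**The flatness assumption.** Smoothness allows all $d$ eigenvalues of the Hessian to equal $L$, and many losses are much flatter than that. The Hessian of a log-linear model is a covariance matrix of features. If the features have norm at most one, its $k$th eigenvalue is at most $1/k$, although its eigenvectors move with both $w$ and $z$.

It also matters *where* the loss is flat. A loss $\phi(x^\top w)$ has a Hessian of rank one everywhere, and it generalizes in every dimension. Feldman's smooth counterexample
$$f(w;z)=\sum_{v\in z}(v^\top w-7/8)_+^2$$
has at most one nonzero term at each point of the unit ball. Its Hessian therefore has rank at most one on the entire feasible set, and yet it needs $\Omega(d)$ samples. The ranks of the two examples differ only at points that the algorithm never visits.

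**Problem Statement.** Suppose the $k$th Hessian eigenvalue of each loss is at most $\lambda_k$ on a ball $\rho$ times larger than the feasible set. We seek matching upper and lower bounds on the generalization error of SGD without early stopping, for all $n$, $d$, $\rho$ and $(\lambda_k)$.

### 1.1 Literature Review

Stability bounds for convex SGD (Hardt et al., 2016; Lei and Ying, 2020) are free of $d$ but grow with the training time. Zhang et al. (2023) show that this growth can occur for unprojected iterations.

At convergence, the question concerns empirical risk minimizers (ERMs). Shalev-Shwartz et al. (2009) showed that they can fail, and Feldman (2016) showed this in dimension linear in $n$. Carmon et al. (2023) proved the nearly matching bound $\tilde O(d/n+1/\sqrt n)$ for Lipschitz losses. We use their reduction to Bregman divergences. Burla and Livni (2026) gave a nonsmooth problem in linear dimension whose unique ERM overfits. Like them, we use a random linear term to write the sample into auxiliary coordinates.

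Dimension-free bounds are classical when each loss depends on a few fixed linear forms (Srebro et al., 2010; Maurer, 2016; Schliserman and Koren, 2024). Effective dimensions appear in the stability analyses of Agarwal and Gonen (2018) and Vary et al. (2026).

Gaussian perturbation of the parameter is a standard tool in PAC-Bayes theory (Langford and Shawe-Taylor, 2002; Catoni, 2007). It is also a standard way to relate flatness to generalization (Dziugaite and Roy, 2017; Neu et al., 2021). Such a perturbation costs the full trace of the Hessian, and its length grows like $\sqrt d$. On the negative side, Schliserman et al. (2025) show that flat minima can overfit in convex problems.

| Work | Losses | Error at convergence, beyond $1/\sqrt n$ |
|---|---|---|
| Hardt et al. (2016) | smooth | bound diverges |
| Hendrickx and Olshevsky (2024) | smooth | $O(\sqrt{d/n})$ |
| Feldman (2016), Carmon et al. (2023) | Lipschitz | $\tilde\Theta(d/n)$ for the worst ERM |
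| Maurer (2016), Schliserman and Koren (2024) | Lipschitz in $k$ linear outputs | $\tilde\Theta(\sqrt{k/n})$ for the worst ERM |
| This paper | smooth, any spectrum, any radius | Eq. (1), with a matching lower bound |

### 1.2 Our Contribution

Theorem 2 solves the problem above, up to logarithmic factors in $n$ and constant factors in $\rho$. It covers spectra whose trace diverges with $d$ and radii far below $\sqrt d$, where perturbing all coordinates does not work.

The upper bound rests on a geometric fact (Theorem 4). A convex function that is flat out to radius $O(\sqrt K)$ is within $O(1/\Gamma(K))$ of its tangent on the unit ball of a subspace of codimension $O(K)$. The subspace depends on the base point. We handle this by revealing a Gaussian perturbation adaptively, a few directions at a time.

The lower bound smooths a maximum of exponentially many linear functions so that every eigenvalue meets its prescribed bound.

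## 2 Our Main Result

This section states the theorem and derives the upper bound from one lemma, whose proof occupies Section 3. The lower bound is proved in Section 4.

### 2.1 Problem Settings and Statement

Fix $L=\lambda_1\ge\dots\ge\lambda_d\ge0$ with $L>0$, and set $\lambda_k=0$ for $k>d$. A positive semidefinite matrix $H$ is an *upper Hessian* of $h$ at $w$ if
$$h(w+u)\le h(w)+\nabla h(w)^\top u+\tfrac12u^\top Hu+o(\|u\|^2).$$
A *lower Hessian* satisfies the reverse inequality. Write $\operatorname{eig}_k$ for the $k$th largest eigenvalue.

We call $h$ *flat* on a set if, at each point of that set, it has an upper Hessian with $\operatorname{eig}_k(H)\le\lambda_k$ for all $k$. For twice differentiable $h$, this just says $\operatorname{eig}_k(\nabla^2h)\le\lambda_k$. The definition also accommodates one-sided quadratics.

**Assumption 1.** *The set $\mathcal W\subseteq B[0,R]\subset\mathbb R^d$ is compact and convex. Each $f(\cdot;z)$ is convex and $L$-smooth on $\mathbb R^d$, and flat on $B[0,\rho R]$, where $\rho\in[1,\infty]$. The risk $F$ is finite, and at a minimizer $w^*$ of $F$ over $\mathcal W$,*
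$$E\|\nabla f(w^*;z)-\nabla F(w^*)\|^2\le(\sigma^*)^2.$$

Projected SGD and its running average are
$$w_{t+1}=P_{\mathcal W}\big(w_t-\alpha_t[\nabla\ell(w_t;S)+\epsilon_t]\big),\qquad \widehat w_t=\frac{\sum_{k\le t}\alpha_kw_{k+1}}{\sum_{k\le t}\alpha_k}.$$
Here $w_0\in\mathcal W$, and $\epsilon_t$ has conditional mean zero and conditional second moment at most $\sigma^2$. Define
$$\epsilon_{\rm opt}(t,n)=E\big[\ell(\widehat w_t;S)-\min_{\mathcal W}\ell(\cdot;S)\big],\qquad \epsilon_{\rm gen}(t,n)=E\big[F(\widehat w_t)-\ell(\widehat w_t;S)\big].$$
For $\alpha_k\le1/L$, the standard analysis (see Hendrickx and Olshevsky, 2024) gives
$$\epsilon_{\rm opt}(t,n)\le\frac{2R^2+\sigma^2\sum_{k\le t}\alpha_k^2}{\sum_{k\le t}\alpha_k}.$$
This is $\tilde O(1/\sqrt t)$ for step sizes proportional to $1/\sqrt{k+1}$.

With the conventions $1/0=\infty$ and $1/\infty=0$, let
$$\Lambda(K)=\sum_{k\le K}\lambda_k,\qquad\Gamma(K)=\sum_{k\le K}\frac1{k^2\lambda_k}.$$
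For real $n>0$ and $r\in\{1,2,\dots,\infty\}$, let
$$\Psi(n,r)=\underbrace{\min_{1\le K\le d+1}\left[\frac1{\Gamma(K)}+\frac{\Lambda(K)}n\right]}_{\Psi_1(n)}+\underbrace{\frac1{\Gamma(r)}\min\left\{1,\frac d{rn}\right\}}_{\Psi_2(n,r)}.\tag{1}$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for all $n,d,(\lambda_k),\rho$ and all $R,\sigma^*>0$.*

*(a) Under Assumption 1, for every $t$,*
$$\epsilon_{\rm gen}(t,n)\le C\left[\epsilon_{\rm opt}(t,n)+\frac{\sigma^*R}{\sqrt n}+R^2\,\Psi\!\left(\frac n{\log^3(en)},\lceil c\rho^2\rceil\right)\right].$$
*The excess risk $EF(\widehat w_t)-F(w^*)$ obeys the same bound.*

*(b) There is a problem satisfying Assumption 1 on which, whenever $\epsilon_{\rm opt}(t,n)\to0$,*
$$\lim_{t\to\infty}\epsilon_{\rm gen}(t,n)\ge c\left[\frac{\sigma^*R}{\sqrt n}+R^2\,\Psi\big(n\log(en),\lceil C\rho^2\rceil\big)\right].$$

Both parts hold for any estimator with values in $\mathcal W$, including the last iterate.

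The term $\Psi_1$ is the error that remains when flatness holds everywhere. It balances the cost $\Lambda(K)/n$ of learning $K$ directions against the cost $1/\Gamma(K)$ of ignoring the others. The term $\Psi_2$ is the price of knowing flatness only locally. It vanishes once $r>d$.

The following table evaluates (1) for $L=1$ and $r\asymp\rho^2$, with constants that may depend on $\alpha$.

| Spectrum | Order of $\Psi$ |
|---|---|
| $\lambda_k=k^{-\alpha}$, $0\le\alpha<1$ | $\min\{1,(d^{1-\alpha}+d/\rho^2)/n\}$ |
| $\lambda_k=1/k$ | $\min\{n^{-1/2},\log(ed)/n\}+\min\{1,d/(\rho^2n)\}/\log(e\rho)$ |
| $\lambda_k=k^{-\alpha}$, $\alpha>1$ | $1/n+\rho^{2-2\alpha}\min\{1,d/(\rho^2n)\}$ |
| rank $k$, $\rho^2\ll k$ | $\min\{1,(k+d/\rho^2)/n\}$ |
| rank $k$, $\rho^2\gg k$ | $\min\{1,k/n\}$ |

The case $\alpha=0$ is plain smoothness. It gives $d/n$, as the ERM bounds of Feldman (2016) and Carmon et al. (2023) suggest. When $\lambda_k=1/k$ and $\rho=\infty$, SGD has error $\tilde O(1/\sqrt t+1/\sqrt n)$ in every dimension.

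For fixed finite $\rho$ and unrestricted dimension, the worst-case error stays at the level $1/\Gamma(\Theta(\rho^2))$ however large $n$ is. Bounds on eigenvalues of index much larger than $\rho^2$ do not lower this level.

### 2.2 Proof of the upper bound

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. We will often use $\Lambda(jK)\le j\Lambda(K)$ for positive integers $j$. Replacing $f(w;z)$ by $f(Rw;z)/R^2$ preserves Hessian spectra, so we take $R=1$ until Section 4.

Define
$$D(w;z)=f(w;z)-f(w^*;z)-\nabla f(w^*;z)^\top(w-w^*).$$
This function is nonnegative, convex, $L$-smooth and flat on $B[0,\rho]$. It is at most $2L$ on $\mathcal W$. Let $D(w)$ and $D_S(w)$ be its population and sample means, and put $\tilde n=n/\log^3(en)$.

**Lemma 3.** *For an absolute constant $c>0$,*
$$E\sup_{w\in\mathcal W}\,[D(w)-100D_S(w)]\lesssim\Psi(\tilde n,\lceil c\rho^2\rceil).$$

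**Proof of Theorem 2(a).** Let $e_S=\nabla F(w^*)-\nabla\ell(w^*;S)$, so that $E\|e_S\|\le\sigma^*/\sqrt n$. By optimality, $a(w)=\nabla F(w^*)^\top(w-w^*)$ is nonnegative on $\mathcal W$. For $w\in\mathcal W$,
$$F(w)-F(w^*)=D(w)+a(w),\qquad \ell(w;S)-\ell(w^*;S)\ge D_S(w)+a(w)-2\|e_S\|.\tag{2}$$
Consequently,
$$F(w)-F(w^*)\le100[\ell(w;S)-\ell(w^*;S)]+200\|e_S\|+\sup_{\mathcal W}[D-100D_S].$$
Set $w=\widehat w_t$, take expectations and apply Lemma 3. This bounds the excess risk.

Next, (2) gives $\ell(\widehat w_t;S)\ge\ell(w^*;S)-2\|e_S\|$, and $E\ell(w^*;S)=F(w^*)$. So the generalization error exceeds the excess risk by at most $2\sigma^*/\sqrt n$. ∎

## 3 Uniform Comparison of Bregman Divergences

We first show that a flat convex function is nearly affine on a subspace of small codimension. We then use this to estimate $D(w;z)$ from a noisy copy of $w$, which leads to Lemma 3.

### 3.1 A Flat Subspace Theorem

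**Theorem 4.** *Let $K\ge1$ be an integer, and let $a,b>0$ satisfy $b\ge64a^2/\Gamma(K)$. Let $h$ be convex, $L$-smooth and flat on $B[0,16a\sqrt K]$, with $h(0)=0$ and $\nabla h(0)=0$. Then there is a subspace $V$ with $\dim V<8K$ such that*
$$h(u)\le b\qquad\text{for all }u\perp V\text{ with }\|u\|\le a.$$

The proof works with the convex conjugate, which is strongly curved in most directions. Its central step adapts the partial coloring idea of discrepancy theory (Beck and Fiala, 1981; Lovett and Meka, 2015).

**Proof.** Choose $J$ with $K\le2^J<2K$, and let $N=2^{J+2}<8K$. If $d<N$, take $V=\mathbb R^d$. Assume from now on that $d\ge N$.

*Step 1: the conjugate.* Put $\eta=b/(128a^2K)$ and
$$g(p)=\max_w\left\{p^\top w-h(w)-\tfrac\eta2\|w\|^2\right\},\qquad\mathcal G=\{p:g(p)\le b\}.$$
We have $\|p\|^2/(2L+2\eta)\le g(p)\le\|p\|^2/(2\eta)$. Hence $\mathcal G$ is a compact convex set with nonempty interior.

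Let $p\in\mathcal G$, and let $w$ be the corresponding maximizer. Strong concavity gives $\frac\eta2\|w\|^2\le g(p)\le b$, that is, $\|w\|\le16a\sqrt K$. Thus $h$ has an upper Hessian $H$ at $w$ satisfying the eigenvalue bounds. Using the point $w+(H+\eta I)^{-1}v$ in the definition of $g(p+v)$ gives
$$g(p+v)\ge g(p)+w^\top v+\tfrac12v^\top(H+\eta I)^{-1}v-o(\|v\|^2).\tag{3}$$

*Step 2: a well-conditioned family.* Choose $p_1,\dots,p_N\in\mathcal G$ spanning a parallelepiped of maximum volume, and let $P$ be the matrix with these columns. Let $\delta>0$ be the smallest distance from one column to the span of the others. Let $V$ be the span for which this minimum is attained.

Replacing that column cannot increase the volume, so
$$\operatorname{dist}(p,V)\le\delta\qquad(p\in\mathcal G).\tag{4}$$

For a nonempty set $I$ of columns, each diagonal entry of $(P_I^\top P_I)^{-1}$ is the inverse squared distance from one column to the span of the other columns in $I$. The trace is therefore at most $|I|/\delta^2$. It follows that
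$$\|Pu\|^2\ge\tfrac12\delta^2\|u\|^2\quad\text{on a subspace of }\mathbb R^I\text{ of dimension greater than }|I|/2.\tag{5}$$

*Step 3: partial coloring.* For $k\le N$, define
$$M_k=\max\Big\{g(Pq):q\in[0,1/k]^N,\ \sum_iq_i=1\Big\}\in[0,b].$$
We claim that, for even $k\le N/2$,
$$M_k-M_{2k}\ge\frac{\delta^2}{16k(\lambda_{k/2}+\eta)}.\tag{6}$$

By convexity, $M_{2k}$ is attained at a vector $q^0$ that is uniform on $2k$ coordinates. Fix $0<\mu<\delta^2/(2\lambda_{k/2}+2\eta)$. Let $q$ maximize
$$g(Pq)-\tfrac\mu2\|q-q^0\|^2$$
among vectors that are supported on those coordinates, have entries in $[0,1/k]$, and sum to one. Let $I=\{i:0<q_i<1/k\}$.

Suppose $|I|>k$. Then the subspace in (5) has dimension at least $k/2+1$. Let $H$ be the matrix in (3) at the point $Pq$. The subspace contains some $u\ne0$ such that $\sum_iu_i=0$ and $Pu$ is orthogonal to the top $k/2-1$ eigenvectors of $H$. For this $u$,
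$$(Pu)^\top(H+\eta I)^{-1}Pu\ge\frac{\delta^2\|u\|^2}{2(\lambda_{k/2}+\eta)}>\mu\|u\|^2.$$
For small $s>0$, both points $q\pm su$ are feasible. By (3), their average objective value exceeds the value at $q$, which is a contradiction.

Hence at least $k$ of the $2k$ coordinates equal $0$ or $1/k$, and $\|q-q^0\|^2\ge1/(4k)$. Comparing the objective at $q$ and $q^0$ gives $M_k\ge g(Pq)\ge M_{2k}+\mu/(8k)$. Letting $\mu$ increase to its upper limit proves (6).

*Step 4: summing over scales.* Sum (6) over $k=2,4,\dots,2^{J+1}$ to obtain
$$b\ge\frac{\delta^2}{32}\sum_{j=0}^J\frac1{2^j(\lambda_{2^j}+\eta)}.$$
If $\lambda_{2^J}\ge\eta$, the sum is at least $\Gamma(K)/2$, because $\sum_{2^{j-1}<k\le2^j}k^{-2}\le2^{-j}$. Otherwise its last term is at least $1/(4K\eta)$. In both cases,
$$\delta^2\le\max\{64b/\Gamma(K),\,128Kb\eta\}\le b^2/a^2.$$

Now let $u\perp V$ with $\|u\|\le a$. By (4), $p^\top u\le b$ for $p\in\mathcal G$. If $p\notin\mathcal G$, convexity gives $bp/g(p)\in\mathcal G$, so $p^\top u\le g(p)$. Therefore
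$$h(u)\le h(u)+\tfrac\eta2\|u\|^2=\sup_p\,[p^\top u-g(p)]\le b.\qquad∎$$

### 3.2 Application to Noisy Evaluation of the Loss

**Lemma 5.** *Let $h$ be convex, $L$-smooth and flat on $B[0,\rho]$. Let $\zeta$ be a standard Gaussian vector on a subspace of dimension at most $K$. If $\|x\|+2s\sqrt K\le\rho$, then*
$$Eh(x+s\zeta)\le h(x)+s^2\Lambda(K).$$

**Proof.** Let $\phi$ be the restriction of $h(x+\cdot)$ to the subspace. Its gradient is Lipschitz, so its Hessian exists almost everywhere and has trace at most $KL$. Where $h$ is flat, this Hessian is dominated by the compression of an upper Hessian, so its trace is at most $\Lambda(K)$.

Gaussian concentration gives $P(\|\zeta\|>2\sqrt K)\le e^{-K/2}\le1/K$. For $0<v\le s$, Gaussian integration by parts then yields
$$\frac d{dv}E\phi(v\zeta)=v\,E\operatorname{tr}\nabla^2\phi(v\zeta)\le v(\Lambda(K)+L)\le2v\Lambda(K).$$
Integrating over $v$ proves the lemma. ∎

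**Lemma 6.** *There is an absolute constant $c_1\in(0,1/4)$ with the following property. Let $h\ge0$ be convex, $L$-smooth and flat on $B[0,\rho]$, and let $\tau\in[L/n,L]$. Suppose that either*

*(i) $K\le c_1\rho^2$, $\ \tau\ge\dfrac1{c_1\Gamma(K)}$ and $s^2=\dfrac{c_1\tau}{\Lambda(K)\log(en)}$; or*

*(ii) $\rho\ge2$ and $s^2=c_1\min\{\tau/\Lambda(d),\rho^2/d\}$.*

*Then there is a test $\chi:\mathbb R^d\to\{0,1\}$ such that, for all $\|w\|\le1$ and $\zeta\sim N(0,I_d)$,*
$$E\chi(w+s\zeta)\le\tfrac14\ \text{ if }h(w)\le\tau,\qquad E\chi(w+s\zeta)\ge\tfrac34\ \text{ if }h(w)\ge50\tau.$$

**Proof.** We begin with (i), taking $c_1$ sufficiently small throughout. Put $b_j=5L2^{-j}$, and let $J\ge1$ be the least integer with $b_{J-1}\le\tau$. Then $b_{J-1}>\tau/2$ and $J\lesssim\log(en)$. In particular,
$$Js^2\Lambda(8K)\lesssim c_1\tau,\qquad Js^2\lesssim c_1.\tag{7}$$

*The test.* From the observation $x=w+s\zeta$ we build subspaces $\{0\}=U_0\subseteq\dots\subseteq U_J$. Given $U_j$, set
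$$x_j=P_{U_j}x,\qquad h_j(u)=h(x_j+u)-h(x_j)-\nabla h(x_j)^\top u.$$
If $\|x_j\|>\rho/2$, we say that the procedure *halts*, and we set $U_{j+1}=U_j$. Otherwise, Theorem 4 applies to $h_j$ with $a=42$ and $b=b_j$. It gives a subspace $V_j$, and we set
$$U_{j+1}=U_j+V_j+\operatorname{span}\nabla h(x_j).$$
The test outputs $1$ when $h(x_J)>24\tau$.

For measurability, $V_j$ can be taken to minimize $\max\{h_j(u):u\perp V,\|u\|\le42\}$ over the compact set of subspaces of dimension less than $8K$. The measurable maximum theorem provides such a choice, also when $h$ depends measurably on $z$.

*A good event.* Let $Q_j=I-P_{U_j}$, and define
$$y_j=x_j+Q_jw=w+sP_{U_j}\zeta,\qquad\xi_j=y_{j+1}-y_j.$$
The subspace $U_{j+1}$ is determined by $x_0,\dots,x_j$. By induction, given these points, $Q_j\zeta$ is standard Gaussian on $U_j^\perp$. Thus $\xi_j/s$ is conditionally standard Gaussian on $U_{j+1}\cap U_j^\perp$. These subspaces are mutually orthogonal and have dimension at most $8K$.

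We have $\|x_j\|\le1+\|y_J-w\|$ and $E\|y_J-w\|^2\le8KJs^2\lesssim c_1K$. Since $\rho/2\ge1+\sqrt K$, the procedure halts with probability $O(c_1)$.

In a round without halting, Lemma 5 bounds the conditional mean of $h_j(3\xi_j)$ by $9s^2\Lambda(8K)$. Markov's inequality and (7) now show that, with probability $1-O(c_1)$, the procedure never halts and
$$h_j(3\xi_j)\le b_j\qquad(0\le j<J).$$

*Contraction.* On this event we show by induction that $h_j(3Q_jw)\le b_j$. For $j=0$, this follows from smoothness.

Suppose it holds for $j$. Put $v=Q_{j+1}w$, which is orthogonal to $V_j$ and to $\nabla h(x_j)$. Consider the convex function
$$\phi(\theta)=h_j(x_{j+1}-x_j+\theta v)=h_j\big(Q_jw+\xi_j+(\theta-1)v\big).$$
For $\theta\in[-13,15]$,
$$0\le\phi(\theta)\le\tfrac13\big[h_j(3Q_jw)+h_j(3\xi_j)+h_j(3(\theta-1)v)\big]\le b_j.$$
Convexity then gives $\phi'(3)\le b_j/12$ and $\phi'(0)\ge-b_j/13$. Hence
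$$h_{j+1}(3v)=\phi(3)-\phi(0)-3\phi'(0)\le3[\phi'(3)-\phi'(0)]\le b_j/2,$$
which completes the induction.

Because $v\perp\nabla h(x_j)$, we also have $|h(y_{j+1})-h(x_{j+1})|=|\phi(1)-\phi(0)|\le b_j$. Therefore
$$|h(y_J)-h(x_J)|\le\tau\quad\text{with probability }1-O(c_1).\tag{8}$$

*Comparison with $h(w)$.* In a round without halting, $\|y_j\|\le\rho/2+1$, so Lemma 5 applies at $y_j$. In the other rounds, $\xi_j=0$. By (7),
$$Eh(y_J)\le h(w)+O(c_1\tau).$$
If $h(w)\le\tau$, it follows that $P(h(y_J)>23\tau)\le1/23+O(c_1)$.

For the other direction, $h(y_J)\ge h(w)+\nabla h(w)^\top(y_J-w)$. The last term is a sum of martingale differences along orthogonal subspaces. Its second moment is at most
$$s^2\|\nabla h(w)\|^2\le2Ls^2h(w)\le2c_1\tau h(w).$$
If $h(w)\ge50\tau$, Chebyshev's inequality gives $P(h(y_J)\le25\tau)\le c_1$. Together with (8), these two estimates prove case (i).

In case (ii), let the test output $1$ when $h(x)>24\tau$. Lemma 5 applies with the whole space $\mathbb R^d$, and the last two estimates hold with $x$ in place of $y_J$. ∎

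A change of measure now turns these tests into a uniform bound.

**Proof of Lemma 3.** For $0<\tau\le L$, define
$$\Delta(\tau)=E\sup_{w\in\mathcal W}\Big[P_z\big(D(w;z)\ge50\tau\big)-\frac2n\#\{i:D(w;z_i)>\tau\}\Big]\le1.$$
Integrating over levels gives
$$E\sup_{\mathcal W}[D-100D_S]\le50\,\mathcal I,\qquad\text{where }\mathcal I=\int_0^L\Delta(\tau)\,d\tau.$$

*One level.* Suppose Lemma 6 applies at level $\tau$ with noise scale $s$. Apply it to each $D(\cdot;z)$, and take a majority vote over $m=O(\log(en))$ independent observations. This gives tests $\chi_z$ with error probability at most $1/n$.

Let $\pi_w=N(w,s^2I)^{\otimes m}$, so that $\mathrm{KL}(\pi_w\|\pi_0)\le m/(2s^2)$. Define
$$Y(X)=\frac n2E_z\chi_z(X)-\sum_{i=1}^n\chi_{z_i}(X).$$
A Bernoulli variable $\chi$ with mean $p$ satisfies $Ee^{-\chi}\le e^{-p/2}$. Hence $E_Se^{Y(X)}\le1$ for each fixed $X$. The Donsker–Varadhan inequality gives, simultaneously for all $w\in\mathcal W$,
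$$E_{\pi_w}Y\le\frac m{2s^2}+\log E_{\pi_0}e^Y.$$
The last term has nonpositive mean over $S$, by Jensen's inequality. The accuracy of the tests, together with $s\le1$, now yields
$$\Delta(\tau)\le\frac m{ns^2}+\frac3n\lesssim\frac{\log(en)}{ns^2}.\tag{9}$$

*All levels.* Let $r=\lceil c_1\rho^2/2\rceil$. For $\tau<L/n$ we always use $\Delta(\tau)\le1$.

First suppose $r=1$. An $L$-smooth function is flat everywhere with respect to the constant sequence $(L,\dots,L)$. Case (ii) for that sequence gives $\mathcal I\lesssim L\min\{1,d/\tilde n\}=\Psi_2(\tilde n,1)$.

Now suppose $r\ge2$, so that $r\le c_1\rho^2$ and $\rho\ge2$. Case (i) and (9) give
$$\mathcal I\lesssim\frac1{\Gamma(K)}+\frac{\Lambda(K)}{\tilde n}\qquad\text{for every }K\le r.\tag{10}$$
Let $K$ attain the minimum in $\Psi_1(\tilde n)$. If $K\le r$, we are done.

Otherwise, apply (10) with $r$ in place of $K$. This suffices if $\Gamma(K)\le2\Gamma(r)$ or if $d\ge r\tilde n$.

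In the remaining case, use (i) with parameter $r$ for $\tau\ge1/(c_1\Gamma(r))$, and use (ii) for smaller $\tau$. This gives
$$\mathcal I\lesssim\frac{\Lambda(d)}{\tilde n}+\frac d{r\tilde n\,\Gamma(r)}.$$
In this case we also have $\Gamma(r)<\Gamma(K)-\Gamma(r)\le1/(r\lambda_K)$, and so
$$\Lambda(d)\le\Lambda(K)+d\lambda_K\le\Lambda(K)+\frac d{r\,\Gamma(r)}.$$
Since $d<r\tilde n$, we conclude that $\mathcal I\lesssim\Psi(\tilde n,r)$. ∎

## 4 Inevitability of Each Term

We now prove Theorem 2(b). It is enough to obtain each of the three terms on a separate problem, and by scaling we may choose $R$ freely.

All the distributions below have finite support. When the ERM is unique, $\epsilon_{\rm opt}\to0$ implies that $\widehat w_t$ converges to it in probability. It then suffices to bound the generalization error of the ERM.

We start with two one-dimensional examples.

- Take $f(w;z)=\sigma^*zw$ on $[-1,1]$, where $z$ is a uniform sign. Since $F=0$, the limiting error is $\sigma^*E|\frac1n\sum_iz_i|\gtrsim\sigma^*/\sqrt n$.
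- Take $f(w;z)=\frac L2zw^2+\sigma^*(z-\frac1{2n})w$ on $[0,1]$, where $z$ is Bernoulli with mean $1/(2n)$. The ERM is $1$ if all samples are zero, and is $0$ otherwise. The limiting error is at least $L/(8n)$.

### 4.1 From Codes to Overfitting

An *$(m,\gamma)$-family* in $\mathbb R^p$ consists of unit vectors $y_A$, indexed by the subsets $A\subseteq[2m]$, and nonnegative functions $f_1,\dots,f_{2m}$. The functions must be convex, $L$-smooth and flat on $B[0,2\rho]$, and satisfy
$$f_i(y_A)=0\ \text{ if }i\in A,\qquad f_i(y_A)\ge\gamma\ \text{ if }i\notin A.\tag{11}$$

**Lemma 7.** *Suppose there is an $(m,\gamma)$-family in $\mathbb R^p$, with $m\le n$ and $p+2m\le d$. Then some problem satisfying Assumption 1 with $R=2$ has a unique ERM whose expected excess risk and generalization error are both at least $\gamma m/(2n)$.*

**Proof.** Let $z$ equal each $i\in[2m]$ with probability $1/(2n)$, and equal $0$ otherwise. Let $e_i$ be the standard basis vectors, and put $e_0=0$ and $f_0=0$. Ignoring unused coordinates, define
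$$\mathcal W=\operatorname{conv}\Big\{\Big(\frac{\mathbf 1_A}{\sqrt{2m}},y_A\Big):A\subseteq[2m]\Big\},\qquad f((x,y);z)=f_z(y)+\sigma^*\Big(\frac{\mathbf 1}{2n}-e_z\Big)^\top x.$$
The linear term has mean zero. Thus $F\ge0$, with equality at the vertex $A=[2m]$. All the gradients $\nabla f_i$ vanish at that vertex, so the variance condition holds.

In the empirical loss, the coefficient of $x_i$ is negative if $i$ was observed and positive otherwise. The linear part is therefore uniquely minimized at the vertex whose index $A$ is the observed subset of $[2m]$. The nonnegative part vanishes there. So this vertex is the unique ERM, and its empirical loss is at most zero.

Each $i$ is unobserved with probability at least $1/2$. In that case it contributes at least $\gamma/(2n)$ to $F$. ∎

We build such families from Gaussian codes. Put $C_0=2^{10}$.

**Lemma 8.** *Let $\nu_1\ge\dots\ge\nu_p>0$ sum to one, with $\nu_1\le1/(C_0m)$. There are vectors $v_A\in\mathbb R^p$ and unit vectors $y_A$, for $A\subseteq[2m]$, such that*
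$$v_A^\top y_A\ge\tfrac34,\qquad v_{A'}^\top y_A\le\tfrac14\quad(A'\ne A).$$
*Moreover, for an absolute constant $C_1\ge1$,*
$$\sum_{A\in I}\|\Pi v_A\|^2\le C_1\big(k+|I|(k+m)\nu_k\big)\tag{12}$$
*for every index set $I$, every $k\le p$, and every orthogonal projection $\Pi$ of rank at most $k$ whose range lies in coordinates $k,\dots,p$.*

**Proof.** Draw the $v_A$ independently from $N(0,\operatorname{diag}\nu)$, and set $y_A=v_A/\|v_A\|$. The Gaussian Poincaré inequality gives $E\|v_A\|\ge\sqrt{1-\nu_1}\ge7/8$. By Gaussian concentration, each inner product condition fails with probability at most $e^{-1/(128\nu_1)}\le e^{-8m}$. There are $16^m$ such conditions.

Fix $k$ and a nonempty $I$. Consider the supremum over $\Pi$ of the square root of the left side of (12). It is a $\sqrt{\nu_k}$-Lipschitz function of the underlying standard Gaussians.

The Chevet–Gordon inequality states that $E\|\Sigma^{1/2}Z\|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{a\|\Sigma\|}$ for a standard Gaussian matrix $Z$ with $a$ columns (see Vershynin, 2018). So the supremum has mean at most $\sqrt k(1+\sqrt{|I|\nu_k})$. It exceeds its mean by $\sqrt{2\nu_ku}$ with probability at most $e^{-u}$.

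Take $u=|I|(m\log4+1)+k+2$. The failure probabilities, summed over $I$ and $k$, total less than $1/10$. All the conclusions therefore hold simultaneously with positive probability. ∎

Let $V$ be the matrix with columns $v_A$. The case $k=1$ of (12) gives
$$\|V_I\|^2\le C_1(1+2m|I|\nu_1).\tag{13}$$

The next lemma smooths Feldman's maximum of linear functions by a dual penalty, in the manner of Nesterov (2005). Let $Q=\{q\ge0:\sum_Aq_A\le1\}$.

**Lemma 9.** *Let $\psi\in C^2[0,1]$ satisfy $\psi''>0$ and $\psi(0)=\psi'(0)=0$. Let $\Phi\ge0$ be differentiable and $(1/L)$-strongly convex, with $\Phi(0)=0$. Suppose that*
$$G(q):=\sum_A\psi(q_A)+\Phi(Vq)\le\bar G\quad\text{on }Q.$$
*Put $\varepsilon=1/(4\bar G)$ and*
$$f_i(y)=\max\Big\{\varepsilon\sum_Aq_A\big(v_A^\top y-\tfrac14\big)-\varepsilon^2G(q):\ q\in Q,\ q_A=0\text{ whenever }i\in A\Big\}.$$
*Then $f_i$ is nonnegative, convex and $L$-smooth, and (11) holds with $\gamma=1/(16\bar G)$. The maximizer $q=q(y)$ is Lipschitz in $y$.*

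*Suppose also that $B\succ0$ is a lower Hessian of $\Phi$ at $Vq$, and that $I$ contains the supports of the maximizers at all points near $y$. Then $f_i$ has an upper Hessian $H$ at $y$ with*
$$H\preceq B^{-1},\qquad H\preceq\sum_{A\in I}\omega_Av_Av_A^\top,\qquad\text{where }\omega_A=1/\psi''(q_A).\tag{14}$$

**Proof.** Convexity is immediate, and the choice $q=0$ gives nonnegativity. If $i\in A$, every permitted linear term is nonpositive at $y_A$, so $f_i(y_A)=0$. If $i\notin A$, putting all the mass on $A$ gives $f_i(y_A)\ge\varepsilon/2-\varepsilon^2\bar G=1/(16\bar G)$.

Let $\delta=q(y+u)-q(y)$. Adding the two optimality conditions gives
$$u^\top V\delta\ge\varepsilon\big[(\min\psi'')\|\delta\|^2+\|V\delta\|^2/L\big].$$
So $\delta=O(\|u\|)$, and $\nabla f_i(y)=\varepsilon Vq(y)$ is $L$-Lipschitz.

Let $Z=\operatorname{diag}(\psi''(q_A))+V^\top BV$. Expanding $G$ at $q$ and using first-order optimality gives
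$$f_i(y+u)\le f_i(y)+\varepsilon u^\top Vq+\varepsilon u^\top V\delta-\tfrac12\varepsilon^2\delta^\top Z\delta+o(\|u\|^2).$$
We may therefore define $H$ by
$$u^\top Hu=\max_{x\in\mathbb R^I}\{2u^\top Vx-x^\top Zx\}.$$
Dropping either summand of $Z$ gives the corresponding bound in (14). ∎

Our two constructions share one ingredient. Let $K$ be a power of two with $\lambda_{8K}>0$, and put $\theta_k=\lambda_{4k}$. Define $\beta$ on $[0,1]$ by linear interpolation of the values $\beta(1/k)=1/\theta_k$ for $k\le K$, extended as a constant on $[0,1/K]$. This function is nonincreasing.

Since $1/(k\theta_k)\le8\sum_{4k\le i<8k}1/(i^2\lambda_i)$, we have
$$\int_0^1\beta\le2\sum_{j\ge0:\,2^j\le K}\frac1{2^j\theta_{2^j}}\le16\,\Gamma(8K).\tag{15}$$
On $Q$ we have $\sum_A\psi(q_A)\le\psi'(1)$. Also, the $k$th largest coordinate of any $q\in Q$ is at most $1/k$. Thus, if $\psi''\ge\beta$, then
$$\text{at most }k-1\text{ of the weights }\omega_A\text{ exceed }\theta_k\qquad(k\le K).\tag{16}$$

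### 4.2 The Cost of a Finite Radius

**Proposition 10.** *Let $K$ be the smallest power of two greater than $128C_1\rho^2$, and suppose $\lambda_{8K}>0$. For every $m\ge1$, there is an $(m,\gamma)$-family in dimension $p=C_0Km$ with $\gamma\gtrsim1/\Gamma(8K)$.*

**Proof.** Take $\nu_k=1/p$, $\psi''=\beta$ and $\Phi(y)=\|y\|^2/(2L)$. By (13), $\|V_I\|^2\le2C_1$ whenever $|I|\le K$. Together with (15), this allows us to take $\bar G\lesssim\Gamma(8K)$.

Fix $\|y\|\le2\rho$, and put $q=q(y)$ and $y'=y-\varepsilon Vq/L$. If $q_A>0$, decreasing $q_A$ cannot improve the objective, so $v_A^\top y'\ge1/4$. It follows that $(Vq)^\top y'\ge0$, and hence $\|y'\|\le\|y\|$.

Let $I=\{A:v_A^\top y'\ge1/4\}$. By continuity, $I$ contains the supports of all nearby maximizers. If $I$ had a subset of size $K$, we would obtain
$$K/16\le2C_1\|y'\|^2\le8C_1\rho^2,$$
contrary to the choice of $K$. Thus $|I|<K$.

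By (14) and (16), $H$ has rank less than $K$, and $\operatorname{eig}_k(H)\le2C_1\theta_k\le2C_1\lambda_k$ for $k\le K$. Dividing the functions by $2C_1$ completes the proof. ∎

### 4.3 The Cost of the Spectrum

When flatness is required everywhere, exponentially many linear pieces can be active at once. An entropic penalty will control the eigenvalues of large index. A sum of Lasso-type penalties will control those of small index, through a sparsity argument of the kind used by Bickel et al. (2009).

**Proposition 11.** *Let $m$ and $K$ be powers of two with $k_0:=C_0m\le K$ and $\lambda_{8K}>0$. Put*
$$\bar\Lambda=\sum_{k\le K}\min\{\theta_k,\theta_{k_0}\}.$$
*There is an $(m,\gamma)$-family in $\mathbb R^K$, flat on all of $\mathbb R^K$, with*
$$\gamma\gtrsim\min\{1/\Gamma(8K),\ \bar\Lambda/m\}.$$

**Proof.** Take $\nu_k=\min\{\theta_k,\theta_{k_0}\}/\bar\Lambda$. Then $\nu_1=\theta_{k_0}/\bar\Lambda\le1/k_0$, so Lemma 8 applies. Set
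$$\psi''(x)=\beta(x)+\frac1{\bar\Lambda(x+4^{-m})}.$$
This choice gives
$$\psi'(1)\le16\,\Gamma(8K)+2m/\bar\Lambda,\qquad\sum_A\omega_A\le2\bar\Lambda.\tag{17}$$

Write $k_0=2^J$, $\kappa_j=1/\theta_{2^j}$ and $\mu_j=3C_1(2^{-j}+2m\nu_1)$. Define
$$\Phi_j(y)=\max\big\{u^\top y-\tfrac12\|u\|^2:\ v_A^\top u\le\mu_j\text{ for all }A\big\},$$
$$\Phi(y)=\frac{\kappa_0}2\|y\|^2+\sum_{j=1}^J(\kappa_j-\kappa_{j-1})\Phi_j(y).$$
The function $\Phi$ meets the conditions of Lemma 9.

For $q\in Q$, we have $\Phi_j(Vq)\le\mu_j$ and $\|Vq\|^2\le2C_1$. Telescoping and (15) give
$$\Phi(Vq)\lesssim\sum_{j=0}^J2^{-j}\kappa_j+m\nu_1\kappa_J\lesssim\Gamma(8K)+m/\bar\Lambda.$$
We may thus take $\bar G\lesssim\Gamma(8K)+m/\bar\Lambda$. It remains to bound the spectrum of $H$, with $I$ the set of all indices.

*Eigenvalues of index at most $4k_0$.* Let $u$ be the maximizer defining $\Phi_j(Vq)$. The maximum is nonnegative and $u^\top Vq\le\mu_j$, so $\|u\|^2\le2\mu_j$. If $2^j$ constraints were active, (13) would give
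$$2^j\mu_j^2\le\frac{2^j\mu_j}3\cdot2\mu_j,$$
which is impossible.

Let $\Pi_j$ project onto the orthogonal complement of the active vectors. Its kernel has dimension less than $2^j$, and $\Pi_j(Vq-u)=0$ by optimality. For small $x$, the point $u+\Pi_jx$ is feasible. Hence
$$\Phi_j(Vq+x)\ge\Phi_j(Vq)+u^\top x+\tfrac12\|\Pi_jx\|^2.$$
So $B=\kappa_0I+\sum_{j=1}^J(\kappa_j-\kappa_{j-1})\Pi_j$ is a lower Hessian of $\Phi$ at $Vq$.

The intersection of the ranges of $\Pi_1,\dots,\Pi_j$ has codimension less than $2^{j+1}$. On it, $x^\top Bx\ge\kappa_j\|x\|^2$. For $1\le j\le J$ and $2^{j+1}<i\le2^{j+2}$, it follows that
$$\operatorname{eig}_i(H)\le\operatorname{eig}_i(B^{-1})\le\theta_{2^j}\le\lambda_i.$$
For $i\le4$, the same conclusion follows from $B^{-1}\preceq\lambda_4I$.

*Eigenvalues of index $i$ with $4k_0<i\le K$.* Put $k=\lceil i/4\rceil$, so that $k\ge m$. Let
$$X=\sum_{A:\,\omega_A\le\theta_k}\omega_Av_Av_A^\top.$$
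By (16), this omits at most $k-1$ terms of the sum in (14). For a projection $\Pi$ as in (12), we use (12) and (17) to get
$$\operatorname{tr}(\Pi X)=\int_0^{\theta_k}\sum_{A:\,s<\omega_A\le\theta_k}\|\Pi v_A\|^2\,ds\le C_1\big(k\theta_k+4k\bar\Lambda\nu_k\big)\le5C_1k\theta_k.$$
So the compression of $X$ to coordinates $k,\dots,K$ has $k$th eigenvalue at most $5C_1\theta_k$.

By interlacing, restoring the first $k-1$ coordinates and the omitted terms shifts the index by at most $2k-2$. Since $3k-2\le i\le4k$,
$$\operatorname{eig}_i(H)\le\operatorname{eig}_{3k-2}(H)\le5C_1\theta_k\le5C_1\lambda_i.$$
Dividing the functions by $5C_1$ completes the proof. ∎

**Proof of Theorem 2(b).** Let $\mathcal E$ be the supremum of the limiting generalization errors of the problems constructed above that fit in $\mathbb R^d$, rescaled to $R=1$. The one-dimensional examples give $\mathcal E\gtrsim\sigma^*/\sqrt n+L/n$.

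*The term $\Psi_2$.* We may assume $\rho<\infty$. Take $K$ as in Proposition 10, and choose $C$ so that $r=\lceil C\rho^2\rceil\ge8K$. If $\lambda_{8K}=0$, then $\Psi_2(n,r)=0$. If $d<2C_0K$, then $\Psi_2(n,r)\lesssim L/n$.

Otherwise, use Proposition 10 and Lemma 7 with $m=\min\{n,\lfloor d/(2C_0K)\rfloor\}$. They give
$$\mathcal E\gtrsim\frac m{n\,\Gamma(8K)}\gtrsim\Psi_2(n,r)\ge\Psi_2(n\log(en),r).$$

*The term $\Psi_1$.* Put $n'=n\log(en)$. The families of Proposition 11 always fit in $\mathbb R^d$, because $\lambda_{8K}>0$ forces $K+2m\le8K\le d$.

We first show that $\mathcal E\gtrsim k\lambda_k/n$ for every $k\le n$. For $k<8C_0$, this follows from $\mathcal E\gtrsim L/n$. For larger $k$ with $\lambda_k>0$, let $m$ be the largest power of two with $8C_0m\le k$, and let $K=C_0m$. Then $\Gamma(8K)\le2/\lambda_k$ and $\bar\Lambda\ge K\lambda_k$, so Proposition 11 and Lemma 7 prove the claim. Dividing by $k$ and summing over $k\le n$ gives
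$$\mathcal E\gtrsim\Lambda(n)/n'.\tag{18}$$

Next let $m$ be the largest power of two not exceeding $n$, and put $k_0=C_0m$. For a power of two $K\ge k_0$,
$$\Lambda(4K)\le\Lambda(4k_0)+4\bar\Lambda\le4C_0\Lambda(n)+4\bar\Lambda.$$
Proposition 11, Lemma 7 and (18) therefore give
$$\mathcal E\gtrsim\min\{1/\Gamma(8K),\ \Lambda(4K)/n'\}.\tag{19}$$
This holds for every power of two $K$: it follows from (18) if $K<k_0$, and it is trivial if $\lambda_{8K}=0$.

Finally, let $K_1\le d+1$ be the least positive integer with $1/\Gamma(K_1)<\Psi_1(n')/2$. By the definition of $\Psi_1$, we have $\Lambda(K_1)/n'\ge\Psi_1(n')/2$. If $K_1\le8$, then $\Psi_1(n')\lesssim L/n\lesssim\mathcal E$.

Otherwise, let $K$ be the largest power of two with $8K<K_1$. Then
$$1/\Gamma(8K)\ge\Psi_1(n')/2,\qquad\Lambda(4K)\ge\Lambda(K_1)/4.$$
So (19) gives $\mathcal E\gtrsim\Psi_1(n')$. Choosing the problem with the largest error proves the theorem. ∎

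## 5 Conclusion

The worst-case cost of training a smooth convex model to convergence is governed by two sums over the eigenvalue bounds, $\sum_k\lambda_k$ and $\sum_k1/(k^2\lambda_k)$, and by the radius within which those bounds hold. In high dimension, a bound on the $k$th eigenvalue helps only if it persists to about $\sqrt k$ times the radius of the feasible set.

Our upper and lower bounds differ by a factor $\log^4(en)$ in the sample size, and we do not know the correct power of the logarithm. The lower bounds concern the limit $t\to\infty$. It remains open how the spectrum and the radius determine the time at which overfitting begins.

## References

- N. Agarwal and A. Gonen. Optimal sketching bounds for exp-concave stochastic minimization. arXiv:1805.08268, 2018.
- J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.
- P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 2009.
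- T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.
- D. Carmon, R. Livni and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.
- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- G. K. Dziugaite and D. Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. *UAI*, 2017.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.
- J. Hendrickx and A. Olshevsky. Convex SGD: generalization without early stopping. arXiv:2401.04067, 2024.
- J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *NeurIPS*, 2002.
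- Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.
- S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 2015.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.
- G. Neu, G. K. Dziugaite, M. Haghifam and D. Roy. Information-theoretic generalization bounds for stochastic gradient descent. *COLT*, 2021.
- M. Schliserman and T. Koren. Complexity of vector-valued prediction: from linear models to stochastic convex optimization. arXiv:2412.04274, 2024.
- M. Schliserman, S. Vansover-Hager and T. Koren. Flat minima and generalization: insights from stochastic convex optimization. Preprint, 2025.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.
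- N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- S. Vary, T. Farghly, I. Kuzborskij and P. Rebeschini. On-average stability of multipass preconditioned SGD and effective dimension. arXiv:2603.11989, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- P. Zhang, J. Teng and J. Zhang. Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. arXiv:2303.10758, 2023.
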